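\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Split Bregman method for fused Lasso:\\ convergence without duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fused Lasso estimates ordered coefficients by penalizing both their sizes and their differences. Ye and Xie solved it with a split Bregman iteration. They proved that the objective values converge to the minimum, and that the coefficients converge when the minimizer is unique. Their proof, like the standard proofs for the alternating direction method of multipliers, starts from an optimal Lagrange multiplier. In this paper we give a short proof that needs no such multiplier. The constraint residuals add up to the scaled change in the dual iterate, so one application of Jensen's inequality bounds the whole trajectory. No duality theorem, subdifferential calculus, Bregman distance or monotone operator is used. The proof covers the full statement of Ye and Xie, including nonsmooth losses and independent dual step sizes, and it applies unchanged to their support vector classifier.
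\end{abstract}

\section{Introduction}

In many regression problems the predictors come in a natural order, and one expects the coefficients to be sparse and nearly piecewise constant. The fused Lasso of Tibshirani et al.\ \cite{TSRZK} encodes both expectations in the objective
\begin{equation}\label{eq:fl}
\frac12\|X\beta-y\|_2^2+\lambda_1\sum_{i=1}^p|\beta_i|+\lambda_2\sum_{i=2}^p|\beta_i-\beta_{i-1}|.
\end{equation}
The last term is nonsmooth and couples the coordinates. Ye and Xie \cite{YX} dealt with it by the split Bregman method of Goldstein and Osher \cite{GO}, which is a form of the alternating direction method of multipliers (ADMM) \cite{GM,Esser}. Their main theorem establishes convergence for any convex loss, provided that each dual step size is at most the corresponding penalty parameter.

Convergence of this kind has been proved in two ways. The first identifies the iteration with Douglas--Rachford splitting on the dual problem and applies the theory of monotone operators \cite{EB,Setzer,MN}. This identification is made when the step sizes equal the penalty parameters. The second shows that a weighted distance to a saddle point of the Lagrangian decreases \cite{FG,Boyd,CST}. Cai, Osher and Shen \cite{COS} took this route for split Bregman, Ye and Xie adapted their argument, and it remains in use \cite[Section 8.2]{YS}. Both routes need a dual solution. The theorem assumes only a primal solution, so the dual one must be supplied by a duality theorem or by the sum rule for subdifferentials.

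The work closest to ours is that of Wang and Banerjee \cite{WB}. For steps equal to the penalties, their Lemma~2 is the energy inequality \eqref{eq:energy} below, which involves no dual solution. They combine it with Jensen's inequality to bound the objective at averaged iterates from above (see also He and Yuan \cite{HY}), and they note that the dual iterate is a sum of residuals. To show that the residuals tend to zero, however, they return to an optimal multiplier. Ryu, Liu and Yin \cite{RLY} treat problems that have no dual solution, using strong duality and the asymptotic theory of nonexpansive maps.

In this paper, we use averaging for a \emph{lower} bound. The average of the iterates cannot do better than the minimizer. This fact bounds the energy, which is quadratic in the dual iterate, by a quantity that grows only linearly in it. Boundedness of the iterates and square summability of the relevant residuals follow together, and one more line gives convergence of the objective at the iterates themselves. We have not seen averaging used in place of the optimal multiplier in this way.

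Section~\ref{sec:alg} recalls the algorithms and states the results. Section~\ref{sec:disc} compares the proof with earlier ones. Complete proofs are in the Appendix, and the main theorem needs only Section~\ref{app:one}. The algorithms are those of \cite{YX}, to which we refer for experiments.

\section{Algorithms}\label{sec:alg}

\subsection{Split Bregman iteration for the generalized fused Lasso}

Let $L$ be any $m\times p$ matrix and let $\lambda_1,\lambda_2>0$. The generalized fused Lasso problem is
\begin{equation}\label{eq:gfl}
\min_{\beta\in\R^p}\ \Phi(\beta)=V(\beta)+\lambda_1\|\beta\|_1+\lambda_2\|L\beta\|_1 .
\end{equation}
The loss $V$ may be any real-valued convex function. More generally, it may be any proper, lower semicontinuous convex function with values in $\R\cup\{+\infty\}$. A quadratic loss and a first-difference matrix $L$ give \eqref{eq:fl}. From now on $\|\cdot\|$ is the Euclidean norm.

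Introduce copies $a$ of $\beta$ and $b$ of $L\beta$. With penalty parameters $\mu_1,\mu_2>0$, the augmented Lagrangian is
\[
\mathcal L=V(\beta)+\lambda_1\|a\|_1+\lambda_2\|b\|_1+\ip{u}{\beta-a}+\ip{v}{L\beta-b}
+\frac{\mu_1}{2}\|\beta-a\|^2+\frac{\mu_2}{2}\|L\beta-b\|^2 .
\]
Algorithm~\ref{alg:one} minimizes $\mathcal L(\beta,a,b,u,v)$ in $\beta$, then minimizes it in $(a,b)$, and then takes an ascent step in $(u,v)$. The second minimization separates into scalar problems. They are solved by the soft thresholding operator $\mathcal T_\lambda(x)_i=\operatorname{sgn}(x_i)\max\{|x_i|-\lambda,0\}$.

\begin{algorithm}[ht]
\caption{Split Bregman iteration for \eqref{eq:gfl}, from \cite{YX}}\label{alg:one}
\begin{algorithmic}
\STATE Choose any $a^0,b^0,u^0,v^0$. For $k=0,1,2,\dots$
\STATE 1) $\beta^{k+1}=\argmin_\beta\mathcal L(\beta,a^k,b^k,u^k,v^k)$
\STATE 2) $a^{k+1}=\mathcal T_{\lambda_1/\mu_1}(\beta^{k+1}+u^k/\mu_1)$
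\STATE 3) $b^{k+1}=\mathcal T_{\lambda_2/\mu_2}(L\beta^{k+1}+v^k/\mu_2)$
\STATE 4) $u^{k+1}=u^k+\delta_1(\beta^{k+1}-a^{k+1})$
\STATE 5) $v^{k+1}=v^k+\delta_2(L\beta^{k+1}-b^{k+1})$
\end{algorithmic}
\end{algorithm}

The first update is well defined because its objective is proper, lower semicontinuous and strongly convex. The following is the main theorem of Ye and Xie \cite[Theorem 1]{YX}.

\begin{theorem}\label{thm:one}
Let $\beta^*$ be a solution of \eqref{eq:gfl}, and let $0<\delta_1\le\mu_1$ and $0<\delta_2\le\mu_2$. Then Algorithm~\ref{alg:one} satisfies
\[
\lim_{k\to\infty}\Phi(\beta^k)=\Phi(\beta^*).
\]
If $\beta^*$ is the only solution, then also $\lim_{k\to\infty}\|\beta^k-\beta^*\|=0$.
\end{theorem}

The proof shows, in fact, that $\sum_{k\ge1}(\Phi(\beta^k)-\Phi(\beta^*))^2<\infty$.

It is known that ADMM does not need uniqueness in order to converge \cite{EB,CST}. A few more lines recover this in the present setting. They play no part in the proof of Theorem~\ref{thm:one}.

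\begin{proposition}\label{prop}
If \eqref{eq:gfl} has a solution and $0<\delta_i\le\mu_i$ for $i=1,2$, then $\beta^k$ converges to a solution.
\end{proposition}

\subsection{Split Bregman iteration for the fused Lasso support vector classifier}

Given an $n\times p$ matrix $X$ and labels $y\in\{-1,1\}^n$, put $M(\beta,\beta_0)=\mathbf 1-\operatorname{diag}(y)X\beta-\beta_0y$ and $H(c)=\frac1n\sum_{i=1}^n\max\{c_i,0\}$. The classifier solves
\begin{equation}\label{eq:svm}
\min_{\beta,\beta_0}\ \Psi(\beta,\beta_0)=H(M(\beta,\beta_0))+\lambda_1\|\beta\|_1+\lambda_2\|L\beta\|_1 .
\end{equation}
A third copy $c$ of $M(\beta,\beta_0)$, with multiplier $\eta$ and penalty $\mu_3>0$, leads to
\begin{align*}
\mathcal L'={}&H(c)+\lambda_1\|a\|_1+\lambda_2\|b\|_1+\ip{u}{\beta-a}+\ip{v}{L\beta-b}+\ip{\eta}{M(\beta,\beta_0)-c}\\
&+\frac{\mu_1}{2}\|\beta-a\|^2+\frac{\mu_2}{2}\|L\beta-b\|^2+\frac{\mu_3}{2}\|M(\beta,\beta_0)-c\|^2 .
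\end{align*}

\begin{algorithm}[ht]
\caption{Split Bregman iteration for \eqref{eq:svm}, as derived in \cite[Section 2.4]{YX}}\label{alg:two}
\begin{algorithmic}
\STATE Choose any $a^0,b^0,c^0,u^0,v^0,\eta^0$. For $k=0,1,2,\dots$
\STATE 1) $(\beta^{k+1},\beta_0^{k+1})=\argmin_{\beta,\beta_0}\mathcal L'(\beta,\beta_0,a^k,b^k,c^k,u^k,v^k,\eta^k)$
\STATE 2) $(a^{k+1},b^{k+1},c^{k+1})=\argmin_{a,b,c}\mathcal L'(\beta^{k+1},\beta_0^{k+1},a,b,c,u^k,v^k,\eta^k)$
\STATE 3) Update $u$ and $v$ as in Algorithm~\ref{alg:one}
\STATE 4) $\eta^{k+1}=\eta^k+\delta_3(M(\beta^{k+1},\beta_0^{k+1})-c^{k+1})$
\end{algorithmic}
\end{algorithm}

The next statement is \cite[Theorem 2]{YX}. The condition on $\delta_3$ is not listed there, but the proof there uses it.

\begin{theorem}\label{thm:two}
Let $(\beta^*,\beta_0^*)$ be a solution of \eqref{eq:svm}, and let $0<\delta_i\le\mu_i$ for $i=1,2,3$. Then Algorithm~\ref{alg:two} satisfies $\Psi(\beta^k,\beta_0^k)\to\Psi(\beta^*,\beta_0^*)$. If the solution is unique, then $(\beta^k,\beta_0^k)\to(\beta^*,\beta_0^*)$.
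\end{theorem}

\section{Discussion}\label{sec:disc}

The simplest earlier arguments that we know are the direct Lyapunov proofs, such as \cite[Appendix A]{Boyd}, \cite[Section 2]{WB} and \cite{COS}. The first two treat only steps equal to the penalties. Our proof shares with them the optimality inequalities of the two subproblems and an expansion of squares. It removes three other ingredients.

The first is the existence of an optimal multiplier, the one input of those proofs that rests on a separation theorem. It is replaced by the single inequality \eqref{eq:avg}.

The second is the further analysis of the terms in the energy inequality. In \cite{Boyd,WB}, a monotonicity inequality between consecutive updates is used to separate the primal and dual residuals. In \cite{COS,YX}, a Bregman distance is shown to vanish for each term of the objective, and these limits are then recombined. We instead add the same two optimality inequalities a second time, with one index shifted. The residuals that appear are exactly the ones already controlled.

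The third is the lower estimate for the objective at the infeasible points $(\beta^k,a^k,b^k)$, which in \cite{Boyd,CST} uses the multiplier again. We estimate $\Phi(\beta^k)-\Phi(\beta^*)$ itself, and this is nonnegative by definition.

These savings come from the Lipschitz continuity of the terms that are split off. The proof therefore applies to any norm penalty and to the hinge loss, with an arbitrary convex $V$. It does not treat a split-off indicator function, or steps larger than the penalties, both of which the saddle point theory can handle \cite{FG,CST}. Neither occurs in the theorems of \cite{YX}.

\appendix
\section{Appendix}

\subsection{Convergence analysis of Algorithm \ref{alg:one}}\label{app:one}

Step 1 below is the usual energy computation \cite{COS,YX}, written without a multiplier as in \cite[Lemma 2]{WB}. When the steps equal the penalties, the estimate in Step 3 is a form of an inequality of Davis and Yin \cite{DY}; see also \cite[Lemma 4]{RLY}. The new point is Step 2. No result of these papers is assumed.

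\medskip\noindent\textbf{Proof of Theorem \ref{thm:one}.}
Stack and rescale the variables by setting
\begin{gather*}
A\beta=(\sqrt{\mu_1}\,\beta,\ \sqrt{\mu_2}\,L\beta),\qquad z=(\sqrt{\mu_1}\,a,\ \sqrt{\mu_2}\,b),\qquad w=(u/\sqrt{\mu_1},\ v/\sqrt{\mu_2}),\\
g(z)=\lambda_1\|a\|_1+\lambda_2\|b\|_1,\qquad \Theta=\operatorname{diag}\bigl(\tfrac{\delta_1}{\mu_1}I_p,\ \tfrac{\delta_2}{\mu_2}I_m\bigr).
\end{gather*}
Then $\Phi(\beta)=V(\beta)+g(A\beta)$, and for $k\ge1$ the algorithm reads
\begin{equation}\label{eq:iter}
\begin{cases}
\beta^k=\argmin_\beta\ V(\beta)+\frac12\|A\beta-z^{k-1}+w^{k-1}\|^2,\\[2pt]
z^k=\argmin_z\ g(z)+\frac12\|A\beta^k-z+w^{k-1}\|^2,\\[2pt]
w^k=w^{k-1}+\Theta(A\beta^k-z^k).
\end{cases}
\end{equation}
We use only the following properties of $A$, $g$ and $\Theta$:
\begin{quote}
(H) $A$ is affine and injective, $g$ is convex and Lipschitz with some constant $\kappa$, and $\Theta$ is diagonal with diagonal entries in $(0,1]$.
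\end{quote}
Translating the $z$-space preserves \eqref{eq:iter} and (H), so we may assume that $A\beta^*=0$. Write $\Phi^*=\Phi(\beta^*)=V(\beta^*)+g(0)$ and
\[
x^k=A\beta^k,\qquad s^k=x^k-z^{k-1},\qquad r^k=x^k-z^k,\qquad t^k=(I-\Theta)r^k .
\]

If $\hat\xi$ minimizes $f+q$, where $f$ is convex and $q$ is differentiable, then
\begin{equation}\label{eq:opt}
f(\hat\xi)-f(\xi)\le\ip{\nabla q(\hat\xi)}{\xi-\hat\xi}\qquad\text{for all }\xi.
\end{equation}
Indeed, minimality and convexity give $\tau(f(\hat\xi)-f(\xi))\le q(\hat\xi+\tau(\xi-\hat\xi))-q(\hat\xi)$ for $0<\tau<1$; divide by $\tau$ and let $\tau\to0$. Applying this to the two minimizations in \eqref{eq:iter} gives
\begin{align}
V(\beta^k)-V(\beta^*)&\le-\ip{w^{k-1}+s^k}{x^k},\label{eq:V}\\
g(z^k)-g(0)&\le\ip{w^{k-1}+r^k}{z^k}.\label{eq:g}
\end{align}

\emph{Step 1: add the two inequalities.}
Their right sides sum to $-\ip{s^k}{x^k}+\ip{r^k}{z^k}-\ip{w^{k-1}}{r^k}$. Expanding squares,
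\begin{align*}
-2\ip{s^k}{x^k}&=\|z^{k-1}\|^2-\|x^k\|^2-\|s^k\|^2,\\
2\ip{r^k}{z^k}&=\|x^k\|^2-\|z^k\|^2-\|r^k\|^2,\\
-2\ip{w^{k-1}}{r^k}&=\ip{w^{k-1}}{\Theta^{-1}w^{k-1}}-\ip{w^k}{\Theta^{-1}w^k}+\ip{r^k}{\Theta r^k}.
\end{align*}
Put $E_k=\|z^k\|^2+\ip{w^k}{\Theta^{-1}w^k}$. Since $\ip{r^k}{(I-\Theta)r^k}\ge\|t^k\|^2$ by (H), we obtain
\begin{equation}\label{eq:energy}
2\bigl(V(\beta^k)+g(z^k)-\Phi^*\bigr)+\|s^k\|^2+\|t^k\|^2\le E_{k-1}-E_k .
\end{equation}

\emph{Step 2: average.}
Let $\bar\beta$ and $\bar z$ be the averages of $\beta^k$ and $z^k$ over $1\le k\le N$. The last line of \eqref{eq:iter} gives $N(A\bar\beta-\bar z)=\Theta^{-1}(w^N-w^0)$. Also $\Phi^*\le\Phi(\bar\beta)\le V(\bar\beta)+g(\bar z)+\kappa\|A\bar\beta-\bar z\|$. With $\rho=\kappa\|\Theta^{-1}\|$, Jensen's inequality therefore yields
\begin{equation}\label{eq:avg}
\sum_{k=1}^N\bigl(V(\beta^k)+g(z^k)-\Phi^*\bigr)\ge-\rho\bigl(\|w^N\|+\|w^0\|\bigr).
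\end{equation}
Sum \eqref{eq:energy} over $1\le k\le N$, insert \eqref{eq:avg}, and use $E_N\ge\|z^N\|^2+\|w^N\|^2$:
\[
\|z^N\|^2+\bigl(\|w^N\|-\rho\bigr)^2+\sum_{k=1}^N\bigl(\|s^k\|^2+\|t^k\|^2\bigr)\le E_0+2\rho\|w^0\|+\rho^2 .
\]
The right side does not depend on $N$. Hence $(z^k)$ and $(w^k)$ are bounded, and $(s^k)$ and $(t^k)$ are square summable.

\emph{Step 3: add the two inequalities with one index shifted.}
Take \eqref{eq:V} at $k+1$ and \eqref{eq:g} at $k$. Since $x^{k+1}=z^k+s^{k+1}$, we have $g(x^{k+1})\le g(z^k)+\kappa\|s^{k+1}\|$. Since also $w^{k-1}+r^k=w^k+t^k$,
\begin{align*}
0\le\Phi(\beta^{k+1})-\Phi^*
&\le\kappa\|s^{k+1}\|-\ip{w^k+s^{k+1}}{z^k+s^{k+1}}+\ip{w^k+t^k}{z^k}\\
&\le\bigl(\kappa+\|w^k+z^k\|\bigr)\|s^{k+1}\|+\|z^k\|\,\|t^k\| .
\end{align*}
By Step 2 the last expression is square summable. In particular $\Phi(\beta^k)\to\Phi^*$.

Finally, $A\beta^k=z^{k-1}+s^k$ is bounded and $A$ is injective, so $(\beta^k)$ is bounded. By lower semicontinuity each of its cluster points minimizes $\Phi$. If $\beta^*$ is the only minimizer, it follows that $\beta^k\to\beta^*$. \qed

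\subsection{Convergence analysis of Algorithm \ref{alg:two}}

\noindent\textbf{Proof of Theorem \ref{thm:two}.}
Use $(\beta,\beta_0)$ in place of $\beta$ and take $V=0$. Append the third blocks $\sqrt{\mu_3}\,M(\beta,\beta_0)$ to $A$, $\sqrt{\mu_3}\,c$ to $z$, $\eta/\sqrt{\mu_3}$ to $w$, and $(\delta_3/\mu_3)I_n$ to $\Theta$. Add $H(c)$ to $g$. Then $\Psi=g\circ A$, and Algorithm~\ref{alg:two} is \eqref{eq:iter}. Property (H) holds, because $H$ is convex and Lipschitz and because $y\ne0$ makes $A$ injective. So the proof in Section~\ref{app:one} applies. \qed

\subsection{Proof of Proposition \ref{prop}}

This is the classical Fej\'er monotonicity argument (compare \cite{CST}), with a multiplier produced by the iteration itself. By Section~\ref{app:one}, there is a subsequence along which $w^k$ tends to some $\hat w$ and $\beta^{k+1}$ tends to some minimizer. Take this minimizer as $\beta^*$ and translate so that $A\beta^*=0$. Then $x^{k+1}$ and $z^k$ tend to $0$ along the subsequence. For any $\beta$ and $z$, \eqref{eq:opt} gives
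\[
V(\beta^{k+1})+g(z^k)\le V(\beta)+g(z)+\ip{w^k+s^{k+1}}{A\beta-x^{k+1}}+\ip{w^k+t^k}{z^k-z}.
\]
Taking the lower limit along the subsequence, we get $\Phi^*\le V(\beta)+g(z)+\ip{\hat w}{A\beta-z}$. Applied at $(\beta^k,z^k)$, this turns \eqref{eq:energy} into
\[
E_k\le E_{k-1}+2\ip{\hat w}{\Theta^{-1}(w^k-w^{k-1})}\qquad\text{for all }k\ge1 .
\]
Equivalently, $\|z^k\|^2+\ip{w^k-\hat w}{\Theta^{-1}(w^k-\hat w)}$ is nonincreasing. It tends to $0$ along the subsequence, and hence along the whole sequence. Thus $A\beta^k=z^{k-1}+s^k\to0=A\beta^*$, and injectivity of $A$ gives $\beta^k\to\beta^*$. \qed

\end{document}
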